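# The Price of a High-Dimensional Response in Safe Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a safe linear bandit with linked convex constraints, an unknown matrix maps each $d$-dimensional action to an $n$-dimensional response, which must stay in a known convex set at every round. Hutchinson, Turan and Alizadeh introduced this setting and obtained regret $\tilde O(d\sqrt{nT}/r)$ when the set contains the ball of radius $r$. We determine how far this can be improved for convex action sets, Gaussian noise and second-order cone constraints. For $T\ge (n+d)^2/r^2$, the minimax regret is
$$\tilde\Theta\Big(\big(d+d^{7/8}n^{1/8}+d^{7/12}n^{1/4}\big)\sqrt T/r\Big).$$
The lower bound uses one cone, the unit ball of actions and a known reward. The matching algorithm also handles every convex constraint set, with regret $\tilde O((d+d^{3/4}n^{1/4}+\sqrt n)\sqrt T/r)$.

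## 1 Introduction

A safe linear bandit asks a learner to maximize an unknown linear reward while obeying an unknown constraint in every round. Most work on this problem considers linear constraints. Hutchinson, Turan and Alizadeh (2024) proposed the more general *linked convex constraints*. The learner receives a noisy measurement of a response $Ax\in\mathbb R^n$ and must keep $Ax$ in a known convex set $\mathcal G$. For example, a system with a few controls and many sensors may have to keep the norm of its response within a budget.

Their algorithm ROFUL pays a factor $\sqrt n$ for this generality, because it encloses the whole response in a confidence region. Yet safety depends on only one number per action, namely how far that action can be scaled. One might therefore expect $n$ to enter additively, giving regret of order $(d+\sqrt n)\sqrt T$.

We show that the multiplicative factor can be avoided, but that the additive rate is unattainable. A high-dimensional response can hide which directions are cheap to explore, and the learner must either find them or overpay for exploration. For second-order cone constraints, we solve this tradeoff up to logarithmic factors.

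| Result | Constraint set | Coefficient of $\sqrt T/r$ | At $n=d^2$ |
|---|---|---|---|
| ROFUL (Hutchinson et al., 2024) | convex | $\tilde O(d\sqrt n)$ | $d^2$ |
| Safe-DA (Theorem 2) | convex | $\tilde O(d+d^{3/4}n^{1/4}+\sqrt n)$ | $d^{5/4}$ |
| Safe-DA (Theorem 2) | second-order cones | $\tilde O(d+d^{7/8}n^{1/8}+d^{7/12}n^{1/4})$ | $d^{9/8}$ |
| Lower bound (Theorem 1) | one second-order cone | $\Omega(d+d^{7/8}n^{1/8}+d^{7/12}n^{1/4})$ | $d^{9/8}$ |

*Table 1: Regret for convex action sets and Gaussian noise. The ROFUL bound also covers star-convex action sets and coordinatewise subgaussian noise.*

**Contributions**

- We prove a lower bound with no logarithmic loss. It also applies to learners that are penalized for violations instead of being forbidden them. (Section 3)
- We give an algorithm, Safe-DA, that attains this rate for intersections of second-order cones and improves on ROFUL for arbitrary convex constraints. (Section 4)
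- We show that the ROFUL bound is optimal if the noise coordinates may be arbitrarily dependent. Any improvement therefore needs a stronger noise assumption. (Section 4.2)

**Related Work**

Roundwise linear constraints were studied by Amani et al. (2019), Moradipari et al. (2021) and Pacchiano et al. (2025). Lower bounds for linear constraints appear in the last of these and in Gangrade et al. (2024). Hutchinson et al. (2023) considered vector responses with $n\le d$ and obtained $T^{2/3}$ regret. We know of no published bound that improves the factor $d\sqrt n$ for linked convex constraints on general convex action sets.

The closest lower-bound construction is that of Rajaraman and Han (2026) for bandit convex optimization. We borrow their pairing of a hidden target vector with a hidden subspace $\{v=Wu\}$, and their strategy of counting well-explored directions. In their problem, a nonlinear scalar observation masks the target away from the subspace. Our observations are linear, so we hide the subspace through a random embedding into $\mathbb R^n$, which needs a different analysis.

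Our algorithm draws on several known ideas. Scaling a promising direction until it is safe comes from ROFUL. Elimination for a known convex function of an unknown linear map appears in Plevrakis and Hazan (2020). The $n^{1/4}$ scale for detecting a Gaussian mean through its norm is classical (Ingster and Suslina, 2003). Greedy averaging goes back at least to Jones (1992). Noisy dyadic sums come from differential privacy (Dwork et al., 2010), where Agarwal and Singh (2017) padded the noise to keep its law fixed. The new ingredient is a greedy rule that controls all dyadic averages together, so that measuring them is cheap.

## 2 Preliminaries

**Notation**

We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbb B$ for the Euclidean unit ball and $V^+$ for a pseudoinverse. Also, $\|x\|_V^2=x^\top Vx$ and $(a)_+=\max(a,0)$. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to universal constants. The notation $\tilde O$ hides powers of $\log(ndkT/(r\delta))$, where $\delta$ is the failure probability and $k$ is defined below.

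**Problem Setup**

An unknown matrix $M\in\mathbb R^{(n+1)\times d}$ has first row $\theta^\top$ and remaining rows $A$. In round $t\in[T]$, the learner plays $x_t\in\mathcal X$ and observes $Mx_t+\eta_t$. An action is *safe* if $Ax\in\mathcal G$. The regret is
$$R_T=\sum_{t=1}^T\theta^\top(x_*-x_t),$$
where $x_*$ maximizes $\theta^\top x$ over the safe actions. The learner knows $\mathcal X$, $\mathcal G$ and $T$.

**Assumption 1.** The set $\mathcal X\subseteq\mathbb B$ is compact and convex and contains $0$. Each row of $M$ has norm at most one. The set $\mathcal G$ is closed and convex and contains $r\mathbb B$ for a known $r\in(0,1/4]$.

**Assumption 2.** The noise vectors $\eta_t$ are independent with law $\mathcal N(0,I_{n+1})$.

We call $\mathcal G$ *conic* if
$$\mathcal G=\{z:\ a_i^\top z+\|P_iz\|\le1\text{ for all }i\in[k]\}$$
for some vectors $a_i$ and matrices $P_i$. This includes polyhedra, Euclidean balls and translated second-order cones. When no conic representation is used, we set $k=1$.

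The gauge $g(z)=\inf\{s>0:z\in s\mathcal G\}$ is sublinear and $1/r$-Lipschitz, and $\mathcal G=\{g\le1\}$. Define the penalized loss and its gap by
$$f(x)=-\theta^\top x+2(g(Ax)-1)_+,\qquad \Delta(x)=f(x)-f(x_*).$$
Both functions are convex. If all actions are safe, then $R_T=\sum_t\Delta(x_t)$. Finally, let
$$\psi(n,d)=d+d^{7/8}n^{1/8}+d^{7/12}n^{1/4}.$$

**Technical Approach**

Both results come from a gap between two accuracies. Suppose that every direction has been measured with noise variance $1/m$. A fixed linear function of the response is then known, uniformly over actions, to accuracy about $\sqrt{d/m}$. When $n\ge d$, the norm of the response is known only to accuracy about $(nd)^{1/4}/\sqrt m$. The lower bound forces exploration to be paid for at the coarser accuracy. The algorithm accepts this price and then uses averaging to reach a finer accuracy.

## 3 Lower Bound

We use the single constraint
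$$\mathcal G_r=\{z\in\mathbb R^n:\ z_1+\|(z_2,\dots,z_n)\|\le2r\},$$
which is conic and contains $r\mathbb B$.

**Theorem 1.** *There are universal constants $c,d_0>0$ with the following property. Let $d\ge d_0$, $n\ge2$, $r\le1/4$ and $T\ge(n+d)^2/r^2$. Take $\mathcal X=\mathbb B$, $\mathcal G=\mathcal G_r$ and $\theta=(1,0,\dots,0)$, and let Assumption 2 hold. For every algorithm, there is a matrix $A$ satisfying Assumption 1 such that, with probability at least $0.9$,*
$$R_T+2\sum_{t=1}^T(g(Ax_t)-1)_+\ \ge\ c\,\psi(n,d)\frac{\sqrt T}{r}.$$

In particular, regret $\tilde O((d+\sqrt n)\sqrt T/r)$ is unattainable when $n\asymp d^\gamma$ for any $1<\gamma<7/3$.

**The Hard Instances**

Let $p=\lfloor(d-1)/2\rfloor$ and $N=n-1$. Write an action as $x=(s,u,v)\in\mathbb R\times\mathbb R^p\times\mathbb R^p$, ignoring any leftover coordinate. Draw $\phi\in\mathbb R^p$ and $W\in\mathbb R^{p\times p}$ with independent $\mathcal N(0,1/p)$ entries. Independently, draw a standard Gaussian matrix $G\in\mathbb R^{N\times(p+1)}$. Set
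$$\Lambda x=\big(\varepsilon(s-\phi^\top u),\ \lambda(v-Wu)\big),\qquad B=\frac{G\Lambda}{\sqrt N},\qquad Ax=(4rs,\ Bx).\tag{1}$$
The constraint becomes $s\le\frac12-\|Bx\|/(4r)$. A good action therefore needs $u$ correlated with $\phi$ and $v$ close to $Wu$.

**Origin of the Exponents**

The following calculation only motivates the parameters. The proof is in Appendix A.

Write $\lambda=q\varepsilon$. While $W$ is unknown, a regret budget of order $\varepsilon T/r$ buys precision $m\approx T/(qp)$ in each direction of $u$. Learning $W$ requires $m\lambda^2\gtrsim\sqrt{Np}$. Learning $\phi$ requires $m\varepsilon^2\min(1,\varepsilon^2T/N)\gtrsim p$. Both remain hidden if
$$\varepsilon^2T\lesssim\min\Big\{\frac{p^{3/2}N^{1/2}}q,\ \max\big(qp^2,\ p\sqrt{qN}\big)\Big\}.$$
The choices $q=(N/p)^{1/4}$ and $q=p^{1/3}$ give the second and third terms of $\psi$.

## 4 Safe Dyadic Averaging Algorithm

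Safe Dyadic Averaging (Safe-DA) first eliminates clearly poor actions. It then constructs a near-optimal average of the remaining actions and commits to a safe scaling of that average.

**Surrogates for the Gauge**

Fix $\iota=C_0d\log(ndkT/(r\delta))$ with $C_0$ a sufficiently large constant. We replace $g$ by a function that is easier to estimate.

**Definition 1.** For $\alpha,\beta\ge\sqrt\iota$, an *$(\alpha,\beta)$-surrogate* is a pair of continuous functions $\tilde g,\hat g:\mathbb R^n\to\mathbb R$ with two properties.

- **(S1)** $g\le\tilde g$, $\ \tilde g(0)\le\alpha/r$, and $\tilde g(z+z')\le\tilde g(z)+g(z')$ for all $z,z'$.
- **(S2)** For each $z$, with probability at least $1-e^{-\iota}$ over $\xi\sim\mathcal N(0,I_n)$, we have $|\hat g(z+\xi+z')-\tilde g(z)|\le\beta/r$ for all $z'\in\mathbb B$.

Thus $\alpha$ measures bias and $\beta$ measures estimation error. Lemma 4 supplies an $(\alpha,\beta)$-surrogate $(\tilde g,\hat g)$ with the parameters below. It also supplies a *coarse* surrogate with both parameters $O(\omega)$, whose estimator we denote by $\check g$.

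| $\mathcal G$ | $\omega$ | $\alpha$ | $\beta$ |
|---|---|---|---|
| convex | $\sqrt{n+\iota}$ | $\omega$ | $3\sqrt\iota$ |
| conic | $(\iota+\sqrt{n\iota})^{1/2}$ | $d^{1/3}\omega$ | $C(\sqrt\iota+d^{-1/3}\omega)$ |

In both cases $\beta\lesssim\omega\le\alpha$. For a noise level $\sigma$, write $\hat g_\sigma(z)=\sigma\hat g(z/\sigma)$, and define $\tilde g_\sigma$ and $\check g_\sigma$ likewise.

**Measurements**

The routine $\mathrm{Probe}(x,w,m)$ plays $x/(1+w)$ for $\lceil(1+w)^2m\rceil$ rounds and multiplies the mean observation by $1+w$. It then adds independent Gaussian noise to make the variance exactly $1/m$. Its output is $Mx+\xi/\sqrt m$, where $\xi$ is standard Gaussian conditionally on the past.

The routine $\mathrm{Design}(\mathcal D,w,m)$ uses the Kiefer–Wolfowitz theorem (Lattimore and Szepesvári, 2020, Theorem 21.1). For compact $\mathcal D$, this gives a distribution $\pi$ on at most $d^2$ points of $\mathcal D$ whose second-moment matrix $\Sigma$ has range $\operatorname{span}\mathcal D$ and satisfies $\|x\|_{\Sigma^+}^2\le d$ on $\mathcal D$. The routine calls $\mathrm{Probe}(x,w,dm\pi(x))$ at each support point. It returns $V=dm\Sigma$ and the weighted least-squares estimate $\hat M$. For all $x\in\mathcal D$,
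$$\hat Mx=Mx+\Xi_0(V^+)^{1/2}x,\qquad \|x\|_{V^+}^2\le1/m,\tag{2}$$
where $\Xi_0$ is a standard Gaussian matrix.

**Algorithm Description**

Let $C_1$ be the constant in Lemma 5, and put
$$\Psi=d\omega\beta+\alpha^2,\qquad w_j=2^{-j}\Big(2+\frac{2\sqrt n}r\Big),\qquad m_j=\Big(\frac{8C_1\omega}{rw_j}\Big)^2.$$
Let $j_*$ be the first index with $w_j\le1$ and $m_j\ge\beta^2T/\Psi$, and write $w=w_{j_*}$ and $m=m_{j_*}$. Let $J\ge0$ be the least integer with $K:=2^J\ge\alpha/\beta$. Set
$$\sigma^2=\frac{J+1}m,\qquad w_*=(4C_1+2J+2)\frac{\sigma\beta}r,\qquad \hat F(\ell,(y,z))=-y+2(\hat g_\sigma(z)-\ell)_+.$$

For $0\le l\le J$, partition $[K]$ into consecutive *blocks* of length $2^l$. Let $I_{i,l}$ consist of the indices before $i$ in the length-$2^l$ block that contains $i$. Binary expansion writes $I_{i,l}$ as the disjoint union of a family $\mathcal I_{i,l}$ of at most $J$ blocks. The algorithm chooses points $\tilde x_1,\dots,\tilde x_K$, and we write $S_I=\sum_{i\in I}\tilde x_i$ and $\bar x_I=S_I/|I|$.

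**Algorithm 1 (Safe-DA).**

1. *Eliminate.* Set $\mathcal D_0=\mathcal X$. For $j=0,\dots,j_*-1$, call $\mathrm{Design}(\mathcal D_j,w_j,m_j)$ and draw a fresh $\zeta\sim\mathcal N(0,I_{n+1})$. For $x\in\mathcal D_j$, define
$$(y,z)=\hat Mx+\big(1/m_j-\|x\|_{V^+}^2\big)^{1/2}\zeta,\qquad \hat f_j(x)=-y+2\big(\check g_{1/\sqrt{m_j}}(z)-1\big)_+.$$
Let $\mathcal D_{j+1}=\{x\in\mathcal D_j:\hat f_j(x)\le\min_{\mathcal D_j}\hat f_j+w_j/4\}$.

2. *Average.* Set $\mathcal D=\mathcal D_{j_*}$. Call $\mathrm{Design}(\mathcal D,w,m)$ and draw a fresh $\zeta$. For $i=1,\dots,K$:

   (a) Define
   $$Z_{i,l}(x)=\sum_{I\in\mathcal I_{i,l}}Z_I+\hat Mx+\Big(\sigma^2-\frac{|\mathcal I_{i,l}|}m-\|x\|_{V^+}^2\Big)^{1/2}\zeta,$$
   and choose
   $$\tilde x_i\in\arg\min_{x\in\mathcal D}\ \sum_{l=0}^J2^l\,\hat F\big(|I_{i,l}|+1,\ Z_{i,l}(x)\big).$$

   (b) For each block $I$ ending at $i$, from shortest to longest, set
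   $$Z_I=|I|\cdot\mathrm{Probe}(\bar x_I,w_I,|I|^2m).$$
   Here $w_I=w$ if $|I|=1$. Otherwise, let $(y,z)=Z_{I'}+Z_{I''}$ for the two halves $I',I''$ of $I$, and take
   $$w_I=\min\Big\{w,\ \Big(\frac{\check g_{\sqrt{2/m}}(z)+w}{|I|}-1\Big)_+\Big\}.$$

3. *Commit.* Play $\bar x_{[K]}/(1+w_*)$ in all remaining rounds.

Play stops whenever round $T$ is reached. The padding by $\zeta$ keeps the noise level fixed, so the bias of the surrogate is paid only once per block. The weights $2^l$ make the greedy rule control $\sum_I|I|^2\Delta(\bar x_I)$, which governs the cost of the probes.

### 4.1 Regret Analysis

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\delta\in(0,1/2]$. With probability at least $1-\delta$, every action of Safe-DA is safe and*
$$R_T=\tilde O\Big(\frac\chi r\Big(\sqrt T+\frac{n+d}r\Big)\Big),\qquad
\chi=\begin{cases}\psi(n,d)&\text{for conic }\mathcal G,\\ d+d^{3/4}n^{1/4}+\sqrt n&\text{for any convex }\mathcal G.\end{cases}$$

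The proof is in Appendix B. Define the minimax regret of a class of pairs $(\mathcal X,\mathcal G)$ as the least $R$ such that, for each pair, some algorithm is safe and has $R_T\le R$ with probability at least $1-\delta$ for every admissible $M$. Theorems 1 and 2 then give the following.

**Corollary 1.** *Let $d\ge d_0$, $n\ge2$, $\delta\le1/2$ and $T\ge(n+d)^2/r^2$. Under Assumptions 1 and 2, the minimax regret for conic constraints is, up to logarithmic factors,*
$$\frac{\sqrt T}r\times\begin{cases}d,&n\le d,\\ d^{7/8}n^{1/8},&d\le n\le d^{7/3},\\ d^{7/12}n^{1/4},&n\ge d^{7/3}.\end{cases}$$
*For arbitrary convex constraints, it is $\tilde O(d\sqrt T/r)$ if and only if $n=\tilde O(d)$.*

### 4.2 Comparison with ROFUL

At $n=d$, Theorem 2 reduces the coefficient of $\sqrt T/r$ from $d^{3/2}$ to the optimal $d$. For $n\ge d^3$, it reduces the coefficient from $d\sqrt n$ to $\sqrt n$ for every convex constraint set.

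Hutchinson et al. (2024) assume only that each noise coordinate is subgaussian. Under that assumption, their bound is optimal up to logarithms. To see this, let $n'=\lfloor n/2\rfloor$ and apply Theorem 1 with response dimension two and radius $r'=r/\sqrt{n'}$. Repeat each of the two rows, together with its noise, $n'$ times, adding a zero row if $n$ is odd. Let $\mathcal G$ consist of the vectors whose two group averages lie in $\mathcal G_{r'}$. Then $r\mathbb B\subseteq\mathcal G$, and the repeated coordinates carry no additional information. The regret is therefore $\Omega(d\sqrt{nT}/r)$ for $T\ge n(d+2)^2/r^2$.

## 5 Conclusion

We determined the minimax regret for second-order cone constraints on convex action sets with Gaussian noise, and found three regimes in the response dimension. For arbitrary convex constraints with $n$ much larger than $d$, our upper and lower bounds do not match. We also leave open the exact rate for general star-convex action sets, where averaging is unavailable. Safe-DA involves nonconvex minimization, and we make no claim about its running time.

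## Appendix A: Proof of Theorem 1

Both appendices use the following standard estimates. Parts (i) and (iii) are in Davidson and Szarek (2001), and part (ii) follows from Lemma 1 of Laurent and Massart (2000).

**Fact 1.** *Let $\xi\sim\mathcal N(0,I_n)$ and $t>0$. Each statement holds with probability at least $1-2e^{-t}$.*

*(i) A fixed $L$-Lipschitz function of $\xi$ is within $L\sqrt{2t}$ of its mean.*

*(ii) For fixed $P$ with $\|P\|\le1$, we have $\big|\|P\xi\|^2-\|P\|_F^2\big|\le2\sqrt{nt}+2t$.*

*(iii) For $N\ge p$, the singular values of an $N\times p$ standard Gaussian matrix are within $\sqrt p+\sqrt{2t}$ of $\sqrt N$.*

We also use the following consequence of data processing. For any event $\mathcal A$,
$$\mathbb P(\mathcal A)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q(\mathcal A))}.\tag{3}$$

### A.1 Two lemmas

The first lemma shows that a weak signal is hard to read when it is carried by an unknown Gaussian vector, even under adaptive sampling.

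**Lemma 1.** *Let $\gamma,\xi_1,\dots,\xi_T$ be independent with law $\mathcal N(0,I_N)$. Let $\rho_t,\rho_t'$ be real functions of $o_1,\dots,o_{t-1}$ such that, on every path,*
$$\sum_t\rho_t^2\le a^2,\qquad\sum_t\rho_t'^2\le a^2,\qquad\sum_t(\rho_t-\rho_t')^2\le b^2.$$
*Let $\mathbb P$ and $\mathbb Q$ be the laws of the sequences $o_t=\rho_t\gamma+\xi_t$ and $o_t=\rho_t'\gamma+\xi_t$, respectively. Then*
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le90N\min(1,a^2)\,b^2.$$

*Proof.* Revealing $\gamma$ gives $\mathrm{KL}\le\frac12b^2\mathbb E\|\gamma\|^2=Nb^2/2$. We may therefore assume $a\le1$.

Put $E_t=\sum_{\tau<t}\rho_\tau^2$ and $U_t=\sum_{\tau<t}\rho_\tau o_\tau$. Under $\mathbb P$, the posterior of $\gamma$ before round $t$ is $\mathcal N(U_t/(1+E_t),I/(1+E_t))$. The conditional law of $o_t$ is thus $\mathcal N(\mu_t,\nu_tI)$, where
$$\mu_t=\frac{\rho_tU_t}{1+E_t},\qquad \nu_t=1+\frac{\rho_t^2}{1+E_t}\in[1,2].$$
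The same formulas with primes hold under $\mathbb Q$. Since $x-1-\log x\le(x-1)^2$ for $x\ge1/2$, the chain rule gives
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\frac12\mathbb E_{\mathbb P}\sum_t\Big(N(\nu_t-\nu_t')^2+\|\mu_t-\mu_t'\|^2\Big).$$

**Variances:** Cauchy–Schwarz gives $|E_t-E_t'|\le2ab$. Hence
$$|\nu_t-\nu_t'|\le2a|\rho_t-\rho_t'|+2ab\rho_t^2,$$
and $\sum_t(\nu_t-\nu_t')^2\le16a^2b^2$.

**Means:** For any predictable sequence $h_t$ with $\sum_th_t^2\le H^2$, Doob's inequality gives
$$\Big(\mathbb E_{\mathbb P}\max_t\Big\|\sum_{\tau<t}h_\tau o_\tau\Big\|^2\Big)^{1/2}\le aH\sqrt N+2H\sqrt N\le3H\sqrt N.$$
Thus $\mathbb E\max_t\|U_t\|^2\le9Na^2$ and $\mathbb E\max_t\|U_t-U_t'\|^2\le9Nb^2$. Moreover,
$$\|\mu_t-\mu_t'\|\le|\rho_t-\rho_t'|\,\|U_t\|+|\rho_t'|\,\|U_t-U_t'\|+2ab|\rho_t'|\,\|U_t\|.$$
Squaring and summing yields
$$\mathbb E\sum_t\|\mu_t-\mu_t'\|^2\le15b^2\cdot9Na^2+3a^2\cdot9Nb^2=162Na^2b^2.$$
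Together, the two bounds give $\mathrm{KL}\le89Na^2b^2$. ∎

Next, we separate out the directions that the learner has explored heavily. Fix $m\ge1$ and $u_1,\dots,u_T\in\mathbb B$. Starting from $H_0=\{0\}$, define recursively:

- $\tilde u_t$, the projection of $u_t$ onto $H_{t-1}^\perp$;
- $\tilde V_t=\sum_{\tau\le t}\tilde u_\tau\tilde u_\tau^\top$;
- $H_t$, the span of the eigenvectors of $\tilde V_t$ with eigenvalue at least $m$.

Also let $V_t=\sum_{\tau\le t}u_\tau u_\tau^\top$.

**Lemma 2.** *The spaces $H_t$ are nested, and $\tilde V_T\preceq2mI$. For every $\mu>0$,*
$$\det(I+\mu V_T)\ge(1+\mu m)^{\dim H_T}.$$

*Proof.* The update at time $t$ leaves $\tilde V_{t-1}$ unchanged on $H_{t-1}$. On $H_{t-1}^\perp$, it increases eigenvalues below $m$ by at most one. This proves the first two claims by induction.

For the third claim, write
$$u_t^\top(I+\mu V_{t-1})^{-1}u_t=\max_y\Big\{2y^\top u_t-\|y\|^2-\mu\sum_{\tau<t}(y^\top u_\tau)^2\Big\}.$$
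Take $y=(I+\mu\tilde V_{t-1})^{-1}\tilde u_t$. This vector is orthogonal to $H_{t-1}$, so $y^\top u_\tau=y^\top\tilde u_\tau$ for all $\tau\le t$. The maximum is therefore at least $\tilde u_t^\top(I+\mu\tilde V_{t-1})^{-1}\tilde u_t$. Applying the matrix determinant lemma in each round gives
$$\det(I+\mu V_T)\ge\det(I+\mu\tilde V_T)\ge(1+\mu m)^{\dim H_T}.\qquad∎$$

### A.2 Regret analysis

*Proof of Theorem 1.* Let $\kappa$ be a sufficiently small universal constant, and let $d_0$ be sufficiently large. We use the instances (1) with $\varepsilon=\kappa\sqrt{\Phi/T}$ and the following parameters.

- **Case I:** $N<4(p+1)$. Set $q=1$, $\lambda=0$ and $\Phi=p^2$.
- **Case II:** $N\ge4(p+1)$. Set $q=\min\{(N/p)^{1/4},p^{1/3}\}$, $\lambda=q\varepsilon$ and $\Phi=p^{3/2}N^{1/2}/q$.

In both cases,
$$\Phi\asymp\psi(n,d)^2,\qquad q^2\Phi\le(n+d)^2,\qquad \Phi\min(1,\Phi/N)\le qp^2.\tag{4}$$
For the last inequality in Case II, note that $\Phi=qp^2$ if $q=(N/p)^{1/4}$, and $\Phi^2/N=qp^2$ if $q=p^{1/3}$. The second inequality implies $q\varepsilon\le\kappa r$.

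Let $\mathbb P$ be the joint law of the instance and the interaction, and write $x_t=(s_t,u_t,v_t)$. Put
$$D_*=\frac T{qp},\qquad m=3000D_*\ge1,\qquad h=\lceil p/100\rceil,$$
and define $H_t$ from the vectors $u_t$ as in Lemma 2.

**Admissible instances:** Let $u_*=\phi/(2\|\phi\|^2)$ and $x_*=(1/2,u_*,Wu_*)$. Let $\mathcal E$ be the event that $\|\phi\|\le2$, $\|W\|\le3$, $\|x_*\|\le1$ and
$$10^{-2}\|\Lambda x\|\le\|Bx\|\le10\|\Lambda x\|\quad\text{for all }x.$$

The first three conditions hold with probability tending to one as $p\to\infty$, by Fact 1(iii) and because $\|x_*\|^2\to3/4$ in probability. In Case II, so does the last condition, again by Fact 1(iii). In Case I, the last condition fails only if a $\chi_N^2$ variable falls outside $[10^{-4}N,100N]$. Chernoff's and Markov's inequalities bound that probability by $\sqrt e/100+1/100$. Hence $\mathbb P(\mathcal E)\ge0.95$.

On $\mathcal E$, we have $\|B\|\le70q\varepsilon\le1$, so Assumption 1 holds. Also, $Bx_*=0$, so $x_*$ is optimal.

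**Consequences of low regret:** On $\mathcal E$,
$$\Delta(x)=\frac12-s+2\Big(2s-1+\frac{\|Bx\|}{2r}\Big)_+\ge\max\Big\{\frac12-s,\ \frac{\|Bx\|}{4r}\Big\}.$$
Let $\mathcal S$ be the event that $\mathcal E$ holds and $\sum_t\Delta(x_t)\le\varepsilon T/(3200r)$. On $\mathcal S$, we have $\sum_t\|\Lambda x_t\|\le\varepsilon T/8$. The time averages then satisfy $\bar s\ge3/8$ and $|\bar s-\phi^\top\bar u|\le1/8$, so
$$\phi^\top\bar u\ge1/4.\tag{5}$$

In Case II, let $W_j^\top$ be row $j$ of $W$, and put $D_j=\sum_t(v_{t,j}-W_j^\top u_t)^2$. Since $\|v_t-Wu_t\|\le4$, the event $\mathcal S$ also implies
$$\sum_{j=1}^pD_j\le4\sum_t\|v_t-Wu_t\|\le\frac T{2q}=\frac{pD_*}2.\tag{6}$$

**Many explored directions:** We show that $\mathbb P(\mathcal S,\ \dim H_T\ge h)\le0.02$. In Case I this event is empty, since $\dim H_T\le T/m<h$.

In Case II, let $\mathcal A_j=\{D_j\le D_*,\ \dim H_T\ge h\}$. By (6), the event under study implies at least half of the events $\mathcal A_j$. It suffices to prove $\mathbb P(\mathcal A_j)\le0.01$ for each $j$.

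Denote the columns of $G$ by $\gamma_0,\dots,\gamma_p$. Column $\gamma_j$ enters the observation with coefficient $\lambda(v_{t,j}-W_j^\top u_t)/\sqrt N$. Consider two modified interactions.

- Under $\mathbb P_j$, this coefficient is set to zero starting in the first round when the partial sum defining $D_j$ exceeds $D_*$.
- Under $\mathbb Q_j$, this coefficient is always zero.

The interactions $\mathbb P$ and $\mathbb P_j$ agree until the threshold is exceeded, so $\mathbb P(\mathcal A_j)=\mathbb P_j(\mathcal A_j)$.

Condition on all randomness except $\gamma_j$ and the noise in the last $N$ coordinates, and subtract the contributions of the other columns from the observations. Lemma 1 applies with $\rho_t'=0$ and
$$a^2=b^2=\lambda^2D_*/N=\kappa^2\sqrt{p/N}.$$
Consequently, the laws of $(W,x_1,\dots,x_T)$ satisfy $\mathrm{KL}(\mathbb P_j\|\mathbb Q_j)\le90\kappa^4p$.

Under $\mathbb Q_j$, the actions are independent of $W_j$. A Gaussian integral gives
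$$\mathbb E_{\mathbb Q_j}\Big[\exp\Big(-\frac{hD_j}{2D_*}\Big)\,\Big|\,x_1,\dots,x_T\Big]\le\det\Big(I+\frac h{pD_*}V_T\Big)^{-1/2}.$$
If $\dim H_T\ge h$, Lemma 2 bounds the right side by $30^{-h/2}$. Markov's inequality then gives $\mathbb Q_j(\mathcal A_j)\le(e/30)^{h/2}\le e^{-p/100}$. By (3),
$$\mathbb P(\mathcal A_j)\le\frac{90\kappa^4p+\log2}{p/100}\le0.01.$$

**Few explored directions:** Let $\mathcal A_0=\{\dim H_T<h,\ \phi^\top\bar u\ge1/4\}$. Column $\gamma_0$ has coefficient $\rho_t=\varepsilon(s_t-\phi^\top u_t)/\sqrt N$. Define $\mathbb Q_0$ by replacing this coefficient with
$$\rho_t'=\frac\varepsilon{\sqrt N}\big(s_t-\phi^\top(u_t-\tilde u_t)\big).$$
Condition as before, now leaving $\gamma_0$ random. Since $\tilde V_T\preceq2mI$, Lemma 1 applies with
$$a^2=\frac{(1+\|\phi\|)^2\varepsilon^2T}N,\qquad b^2=\frac{2m\varepsilon^2\|\phi\|^2}N.$$
Averaging over $\phi$ and using (4), the laws of $(\phi,x_1,\dots,x_T)$ satisfy
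$$\mathrm{KL}(\mathbb P\|\mathbb Q_0)\le C\kappa^2\frac\Phi{qp}\min(1,\Phi/N)\le C\kappa^2p.$$

Under $\mathbb Q_0$, round $t$ depends on $\phi$ only through its projection onto $H_{t-1}$. Build an orthonormal basis $e_1,\dots,e_p$ by extending it whenever $H_t$ grows. After round $T$, extend it to span $\bar u$ as well, and then complete it.

Each $e_i$ is determined by $\phi^\top e_1,\dots,\phi^\top e_{i-1}$ and by randomness independent of $\phi$. By rotation invariance, the variables $\sqrt p\,\phi^\top e_i$ are independent standard Gaussians. If $\dim H_T<h$, then $\bar u\in\operatorname{span}(e_1,\dots,e_h)$. Since $\|\bar u\|\le1$,
$$\mathbb Q_0(\mathcal A_0)\le\Pr(\chi_h^2\ge p/16)\le2^{h/2}e^{-p/64}\le e^{-p/100}.$$
Inequality (3) now gives $\mathbb P(\mathcal A_0)\le0.01$.

**Completing the proof:** By (5) and the last two steps, $\mathbb P(\mathcal S)\le0.03$, so $\mathbb P(\mathcal S\mid\mathcal E)<0.1$. Some admissible instance therefore has $\sum_t\Delta(x_t)>\varepsilon T/(3200r)$ with probability at least $0.9$. Finally, $\varepsilon T\asymp\psi(n,d)\sqrt T$. ∎

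## Appendix B: Proof of Theorem 2

### B.1 Safe scaling and estimation

We begin with the cost of a measurement.

**Lemma 3.** *For $x\in\mathcal X$, we have $\Delta(x)\ge(g(Ax)-1)_+$. If $w\ge(g(Ax)-1)_+$, then $x/(1+w)$ is safe and has regret at most $(w+\Delta(x))/(1+w)$. In that case, $\mathrm{Probe}(x,w,m)$ incurs regret at most*
$$(1+w)m\,(w+\Delta(x))+2.$$

*Proof.* Homogeneity of $g$ shows that $x/(1+w)$ is safe. Its regret is
$$\frac{w\,\theta^\top x_*+\theta^\top(x_*-x)}{1+w},$$
which is at most $(w+\Delta(x))/(1+w)$ because $\theta^\top x_*\le1$. This regret is also nonnegative. Taking $w=(g(Ax)-1)_+$ therefore gives $\theta^\top(x_*-x)\ge-w$, and hence $\Delta(x)\ge w$. Rounding up the duration of a probe adds at most one round, whose regret is at most two. ∎

Next, we construct the surrogates.

**Lemma 4.** *Every $\mathcal G$ has a $(\sqrt{n+\iota},3\sqrt\iota)$-surrogate. If $\mathcal G$ is conic and $\omega^2=\iota+\sqrt{n\iota}$, then it has an $(\alpha,C(\sqrt\iota+\omega^2/\alpha))$-surrogate for every $\alpha\ge\omega$.*

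*Proof.* For the first claim, take $\tilde g(z)=\mathbb Eg(z+\xi)$ and $\hat g=g$. Property (S1) follows from Jensen's inequality, $\mathbb E\|\xi\|\le\sqrt n$ and subadditivity. Property (S2) follows from Fact 1(i), since $1+\sqrt{2(\iota+1)}\le3\sqrt\iota$.

For the second claim, multiply each $a_i$ and $P_i$ by $r$. Then
$$g(z)=\frac1r\max_i\big(a_i^\top z+\|P_iz\|\big)_+.$$
Applying $g(z)\le\|z\|/r$ to $z$ and $-z$ shows that $\|a_i\|\le1$ and $\|P_i\|\le1$. Define
$$\tilde g(z)=\frac1r\max_i\Big(a_i^\top z+\sqrt{\|P_iz\|^2+\alpha^2}\Big)_+,$$
$$\hat g(z)=\frac1r\max_i\Big(a_i^\top z+\sqrt{(\|P_iz\|^2-\|P_i\|_F^2)_++\alpha^2}\Big)_+.$$
Property (S1) follows from the triangle inequality.

For (S2), fix $z$. Apply Fact 1 with $t=2\iota$ to $a_i^\top\xi$, $\langle P_iz,P_i\xi\rangle$ and $\|P_i\xi\|^2$ for every $i$. The total failure probability is at most $6ke^{-2\iota}\le e^{-\iota}$. On the remaining event, $\|P_i\xi\|\le\sqrt n+2\sqrt\iota$. Expanding the square shows that, for every $z'\in\mathbb B$,
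$$\Big|\|P_i(z+\xi+z')\|^2-\|P_i\|_F^2-\|P_iz\|^2\Big|\lesssim\sqrt\iota\,\|P_iz\|+\omega^2.$$
Taking a positive part does not increase this error. Dividing by $\sqrt{\|P_iz\|^2+\alpha^2}$ bounds the difference of the two square roots by $C(\sqrt\iota+\omega^2/\alpha)$. The linear terms differ by at most $C\sqrt\iota$. ∎

The coarse surrogate is the first construction for general $\mathcal G$, and the second with $\alpha=\omega$ for conic $\mathcal G$.

The points at which we evaluate the surrogates depend on the noise, so we need uniform estimates. Note first that the choice of $j_*$ gives
$$\beta\sqrt{T/\Psi}\le\sqrt m\lesssim\beta\sqrt{T/\Psi}+\omega/r.\tag{7}$$
In particular, $m$ and $K$ are bounded by fixed polynomials in $n,d,T,\iota$ and $1/r$.

**Lemma 5.** *There is a universal constant $C_1\ge1$ with the following property. Fix $\varsigma\ge m^{-1/2}$, and let $\Xi\in\mathbb R^{(n+1)\times(d+2)}$ be standard Gaussian. With probability at least $1-e^{-\iota/2}$, for all $S\in K\mathbb B$ and all unit vectors $v$, the vector $(y,z)=MS+\varsigma\,\Xi v$ satisfies*
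$$|y-\theta^\top S|+2|\hat g_\varsigma(z)-\tilde g_\varsigma(AS)|\le C_1\varsigma\beta/r,$$
$$|y-\theta^\top S|+2|\check g_\varsigma(z)-g(AS)|\le C_1\varsigma\omega/r.$$

*Proof.* Except with probability $4e^{-\iota}$, Fact 1 gives $\|\Xi\|\le L:=C\sqrt{n+\iota}$ and bounds the norm of the first row by $C\sqrt\iota$. The latter bound handles $y$.

Take a $\varsigma/(2\sqrt n)$-net of $K\mathbb B$ and a $1/(2L)$-net of the unit sphere. For $C_0$ large enough, the number of pairs is at most
$$(1+4K\sqrt{nm})^d(1+4L)^{d+2}\le e^{\iota/4}.$$
At each pair $(S',v')$, apply (S2) for both surrogates at the point $AS'/\varsigma$, with $\xi$ equal to the last $n$ coordinates of $\Xi v'$.

Since $\|A\|\le\sqrt n$, every $(S,v)$ has a nearby pair for which $z/\varsigma=AS'/\varsigma+\xi+z'$ with $\|z'\|\le1$. By (S1), $\tilde g$ is $1/r$-Lipschitz, so replacing $S'$ by $S$ changes $\tilde g_\varsigma$ by at most $\varsigma/r$. This proves the first inequality. The second follows in the same way for the coarse surrogate, because (S1) implies $0\le\tilde g-g\le\tilde g(0)$ for any surrogate. ∎

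### B.2 Regret analysis

For the analysis, let Stages 1 and 2 finish even if they pass round $T$. Safe actions have nonnegative regret, so this can only increase the regret of a safe run.

In Stage 2, we have $Z_I=MS_I+\xi_I/\sqrt m$. The probes occur in a fixed order, and each noise vector is standard Gaussian conditionally on the past. Hence $\Xi_0$, $\zeta$ and all the vectors $\xi_I$ are independent. By (2) and the choice of padding,
$$Z_{i,l}(x)=M(S_{I_{i,l}}+x)+\sigma\,\Xi v,\qquad \Xi=\Big[\Xi_0,\ |\mathcal I_{i,l}|^{-1/2}\sum_{I\in\mathcal I_{i,l}}\xi_I,\ \zeta\Big],$$
for a unit vector $v$ depending on $x$. Unused columns can be filled with independent Gaussians. The vectors used in Stage 1 and the sums $Z_{I'}+Z_{I''}$ have the same form, with noise levels $m_j^{-1/2}$ and $\sqrt{2/m}$.

Let $\mathcal E_{\rm conf}$ be the event that Lemma 5 holds for all these matrices. There are at most $j_*+(J+2)K$ of them, so $\mathbb P(\mathcal E_{\rm conf})\ge1-\delta$.

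**Lemma 6.** *On $\mathcal E_{\rm conf}$, every $\mathcal D_j$ contains $x_*$, and $\Delta\le w_j$ on $\mathcal D_j$.*

*Proof.* The claim holds for $j=0$ because $g(Ax)\le\sqrt n/r$ on $\mathcal X$. Suppose that it holds for $j$. Lemma 5 gives $|\hat f_j-f|\le w_j/8$ on $\mathcal D_j$. By Lemma 3, $x_*$ minimizes $f$, so it survives. Every surviving point satisfies
$$f(x)\le\hat f_j(x_*)+\frac{w_j}4+\frac{w_j}8\le f(x_*)+\frac{w_j}2.\qquad∎$$

The next lemma controls all block averages at once.

**Lemma 7.** *On $\mathcal E_{\rm conf}$,*
$$\sum_{\text{blocks }I}|I|^2\Delta(\bar x_I)\le K^2w_*.$$

*Proof.* Define $F(\ell,S)=-\theta^\top S+2(\tilde g_\sigma(AS)-\ell)_+$. Property (S1) and $g(Ax_*)\le1$ give
$$F(\ell+1,S+x_*)\le F(\ell,S)+f(x_*),\qquad F(|I|,S_I)\ge|I|f(\bar x_I),\qquad F(0,0)\le\frac{2\sigma\alpha}r.$$

By Lemma 5, each value $\hat F(|I_{i,l}|+1,Z_{i,l}(x))$ is within $C_1\sigma\beta/r$ of $F(|I_{i,l}|+1,S_{I_{i,l}}+x)$. Compare the minimizer $\tilde x_i$ with $x_*\in\mathcal D$. Since $\sum_l2^l\le2K$,
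$$\sum_{l=0}^J2^l\Big[F(|I_{i,l}|+1,S_{I_{i,l}}+\tilde x_i)-F(|I_{i,l}|,S_{I_{i,l}})-f(x_*)\Big]\le\frac{4C_1K\sigma\beta}r.$$
When we sum over $i$, the differences telescope within each block:
$$\sum_I|I|\Big[F(|I|,S_I)-F(0,0)-|I|f(x_*)\Big]\le\frac{4C_1K^2\sigma\beta}r.$$
Finally, $\sum_I|I|=(J+1)K$ and $\alpha\le K\beta$, so
$$\sum_I|I|^2\Delta(\bar x_I)\le\frac{4C_1K^2\sigma\beta}r+\frac{2(J+1)K\sigma\alpha}r\le K^2w_*.\qquad∎$$

*Proof of Theorem 2.* We work on $\mathcal E_{\rm conf}$.

**Designs:** By Lemmas 3 and 6, the design on $\mathcal D_j$ is safe and incurs regret at most $2dm_jw_j(1+w_j)+2d^2$. Summing over $j\le j_*$ and using $d\le\omega^2$ gives
$$\tilde O\Big(\frac{d\omega^2}{r^2}+\frac{d\omega\sqrt m}r\Big).$$

**Block probes:** By convexity, $\bar x_I\in\mathcal X$ and $\Delta(\bar x_I)\le w\le1$. By Lemma 5, the estimate used to define $w_I$ is within $w$ of $g(AS_I)$. For every block, it follows that
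$$(g(A\bar x_I)-1)_+\le w_I\le\Delta(\bar x_I)+\frac{2w}{|I|}.$$
These probes are therefore safe. By Lemmas 3 and 7, their total regret is at most
$$4mK^2w_*+4mw(J+1)K+4K=\tilde O\Big(\frac{\alpha^2\sqrt m}{\beta r}\Big),$$
where we used $K\lesssim\alpha/\beta$ and $\omega\le\alpha$.

**Commitment:** The block $[K]$ in Lemma 7 gives $\Delta(\bar x_{[K]})\le w_*$. By Lemma 3, the last stage is safe and incurs regret at most
$$2Tw_*=\tilde O\Big(\frac{T\beta}{r\sqrt m}\Big).$$

**Completing the proof:** Adding these three bounds and using (7),
$$R_T=\tilde O\Big(\frac{\sqrt{\Psi T}}r+\frac{\omega\Psi}{\beta r^2}\Big).$$
For both parameter choices, $\omega/\beta\lesssim\sqrt{(n+d)/d}$ and $\Psi\lesssim d\omega^2=\tilde O(d(n+d))$. Hence $\omega\sqrt\Psi/\beta=\tilde O(n+d)$, and
$$R_T=\tilde O\Big(\frac{\sqrt\Psi}r\Big(\sqrt T+\frac{n+d}r\Big)\Big).$$

For arbitrary convex $\mathcal G$, we have $\Psi=\tilde O(d^2+d^{3/2}n^{1/2}+n)$. For conic $\mathcal G$,
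$$\Psi\lesssim d\omega\sqrt\iota+d^{2/3}\omega^2=\tilde O\big(d^2+d^{7/4}n^{1/4}+d^{7/6}n^{1/2}\big).$$
Taking square roots gives the two stated values of $\chi$. ∎
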